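# OPTIMAL BLOCK SIZE IN DEEP ENSEMBLE KERNEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep ensemble kernel learning (DEKL) joins an ensemble of neural networks through a Bayesian linear layer whose prior covariance is optimized in closed form. In a large ensemble, the variational covariance of this layer must be given a cheap structure, which is usually regarded as a loss of accuracy. In this work, we ask how much posterior correlation the ensemble should keep in order to predict well. We show that once the prior is optimized, the structure of the variational covariance determines the regularizer. A diagonal covariance gives exactly the lasso and a block-diagonal one gives a group lasso, both with penalty parameter $e^{-\mathrm{KL}}$. A full or low-rank-plus-diagonal covariance merely rescales least squares. For a large ensemble of independent Gaussian learners and $N$ noisy observations, we then find the risk at every local minimum, including its leading constant, for block sizes from $\log^6N$ to $o(N)$. Exact inference is inconsistent, and the diagonal approximation has risk at least of order $1/\log N$. The best blocks contain about $N^{2/3}$ learners and give risk of order $(N\log N)^{-1/3}$.

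## 1 INTRODUCTION

A common way to make a neural network Bayesian is to place a Gaussian process (GP) on top of learned features, as in deep kernel learning (Wilson et al., 2016). The kernel is selected by maximizing the evidence or a variational bound on it. The evidence is expected to guard against overfitting, although it can fail to do so for very flexible kernels (Ober et al., 2021).

The "deep ensemble kernel learning" (DEKL) model (Anonymous, n.d.) takes the features to be the outputs of $H$ separate networks, called "learners". Its authors optimize the entire prior covariance of the last layer in closed form, which reduces the KL term to $\frac12\log(1+\mu^\top\Sigma^{-1}\mu)$ for a variational distribution $\mathcal N(\mu,\Sigma)$. They observe that this can make the model overconfident. To reach very large ensembles, they propose taking $\Sigma$ diagonal when the learners are orthogonal, and low-rank plus diagonal more generally. They do not examine how these approximations interact with the optimized prior.

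Several links between learned priors and penalized regression are known. An unrestricted prior covariance tends to collapse to rank one (Peña & Berger, 2020; Zhu et al., 2025). A diagonal one leads to a reweighted lasso (Wipf & Nagarajan, 2008), and mean-field inference with a factorized prior leads to separable penalties (Kharitonov et al., 2018; Kim et al., 2022). Closest in spirit to our question is Harvey et al. (2026), who show that the structure of $\Sigma$ biases hyperparameter learning under an isotropic prior. The combination arising in DEKL is different, because the prior is unrestricted and only the posterior is structured.

We will see that a large DEKL ensemble nearly interpolates its data, so our question also belongs to the study of benign overfitting (Bartlett et al., 2020). For isotropic Gaussian features, unit noise and a sparse signal, the minimum $\ell_1$-norm interpolator has risk asymptotic to $1/\log(H/N)$ (Wang et al., 2022). Minimum $\ell_p$-norm interpolators with $1<p<2$ attain polynomial rates, in some regimes faster than ours (Donhauser et al., 2022). There are also upper bounds for general norms (Koehler et al., 2021) and exact asymptotics when $H/N$ is fixed (Thrampoulidis et al., 2018). These analyses use Gaussian comparison inequalities and a penalty that does not depend on the feature matrix. The DEKL penalty does depend on it.

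In this work, we identify the penalty selected by any convex cone of variational covariances. This result holds for arbitrary learners, trained or not, and it gives an exact relation between predictive variance and the diversity of the ensemble. We then compute the risk of block-diagonal inference in a Gaussian model of orthogonal learners. The risk first falls and then rises as more posterior correlation is kept, and we locate its minimum.

Our risk formula may also be read as a result on group-sparse interpolation. To our knowledge, it is the first sharp one for growing groups and polynomially many features. It shows that grouping alone turns the logarithmic rate of $\ell_1$ interpolation into a polynomial rate. The proof constructs an explicit approximate solution and shows that every exact solution lies close to it.

## 2 STRUCTURED VARIATIONAL INFERENCE

Let $\Phi(x)\in\mathbb R^H$ collect the outputs of the learners, let $\Phi\in\mathbb R^{N\times H}$ be their values on the training inputs, and let $y\in\mathbb R^N$ be the targets. DEKL models the latent function as $\Phi(x)^\top a$ with $a\sim\mathcal N(0,V)$. We use a Gaussian likelihood and choose units in which the noise precision is one. With the optimal prior covariance $V=\Sigma+\mu\mu^\top$, the variational free energy is, up to a constant,

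$$\mathcal L(\mu,\Sigma)=\tfrac12\|y-\Phi\mu\|^2+\tfrac12\operatorname{tr}(\Phi\Sigma\Phi^\top)+\mathrm{KL}_O,\qquad \mathrm{KL}_O=\tfrac12\log(1+\omega),\tag{1}$$

where $\omega=\mu^\top\Sigma^{-1}\mu$ (Anonymous, n.d., Eqs. 8–10).

Training can drive $\Sigma$ toward a singular matrix. We include these limits by setting $\omega(\mu,\Sigma)=\sup_v(2v^\top\mu-v^\top\Sigma v)$, which agrees with the definition above when $\Sigma$ is invertible. Local minima are always understood to have finite loss.

**Theorem 1** (Induced penalty theorem). *Let $\mathcal C$ be a convex cone of positive semidefinite matrices that contains a positive definite matrix, and define*

$$\Omega(\mu)^2=\inf\{\omega(\mu,\Sigma)\operatorname{tr}(\Phi\Sigma\Phi^\top):\ \Sigma\in\mathcal C,\ \omega(\mu,\Sigma)<\infty\}.$$

*Let $(\mu,\Sigma)$ be a local minimum of $\mathcal L$ on $\mathbb R^H\times\mathcal C$, and put $\lambda=\exp(-\mathrm{KL}_O(\mu,\Sigma))$. Then $\mu$ is a global minimizer of*

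$$\mu'\mapsto\tfrac12\|y-\Phi\mu'\|^2+\lambda\,\Omega(\mu'),\tag{2}$$

*and*

$$\operatorname{tr}(\Phi\Sigma\Phi^\top)=\lambda\,\Omega(\mu)=1-\lambda^2.\tag{3}$$

The proofs for this section are in Appendix A. They combine a tangent bound on the logarithm, as in Wipf & Nagarajan (2008), with the representation of a norm as a minimum of quadratics (Grandvalet, 1998; Bach et al., 2012).

A local minimum over all parameters remains one when the network weights are frozen, so Thm. 1 applies to trained learners. By Eq. 3, the posterior variances at all $N$ training inputs sum to less than the noise variance of a single observation, however many learners are used. This accounts for the tendency of the optimal prior toward overconfidence.

### 2.1 Exact and low-rank inference

We first record what the rank-one collapse means for low-rank approximations.

**Proposition 2.** *Let $\Sigma$ range over any set of positive semidefinite matrices that contains all those of rank one. Let $P$ be the orthogonal projection onto the column space of $\Phi$, and suppose $\|Py\|>1$. Then the means of the global minima of $\mathcal L$ are exactly the solutions of*

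$$\Phi\mu=(1-\|Py\|^{-2})Py.$$

Thus a diagonal matrix plus a single rank-one term already reproduces the optimal means of exact inference. When $H>N$, these means fill an affine space, and the loss expresses no preference among them.

### 2.2 Block-diagonal inference

We now partition the learners into blocks of size $M$ and keep posterior correlations only within blocks. A block may be the set of learners on one machine, or one learner with $M$ outputs. We write $\Phi_g$, $\mu_g$ and $\Sigma_g$ for the parts belonging to block $g$.

**Corollary 3.** *Let $\mathcal C$ be the block-diagonal cone, and suppose each $\Phi_g$ has full column rank. Then $\mathcal L$ attains its minimum, and*

$$\Omega(\mu)=\sum_g\|\Phi_g\mu_g\|.\tag{4}$$

*At every local minimum, $\Sigma_g=\lambda\mu_g\mu_g^\top/\|\Phi_g\mu_g\|$ if $\mu_g\ne0$, and $\Sigma_g=0$ otherwise.*

Equation 2 is then the standardized group lasso (Yuan & Lin, 2006; Simon & Tibshirani, 2012). For $M=1$ it is the lasso with normalized columns. In particular, orthogonality of the learners does not make the diagonal approximation exact. For orthonormal columns, exact inference shrinks all coefficients by a common factor, whereas diagonal inference soft-thresholds them.

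### 2.3 Diversity of learners

The authors of DEKL suspect a link between diversity and the posterior covariance. Corollary 3 supplies one. Give each active block the weight $w_g=\|\Phi_g\mu_g\|/\Omega(\mu)$ and the prediction $F_g(x)=\Phi_g(x)^\top\mu_g/w_g$. The predictive mean is then $\bar F=\sum_gw_gF_g$. Let $\mathrm{Amb}=\sum_gw_g(F_g-\bar F)^2$ be the ensemble ambiguity of Krogh & Vedelsby (1995). Substitution gives

$$\Phi(x)^\top\Sigma\,\Phi(x)=\frac{\lambda}{\Omega(\mu)}\big[\bar F(x)^2+\mathrm{Amb}(x)\big],\qquad \Omega(\mu)^2=\sum_{i=1}^N\big[\bar F(x_i)^2+\mathrm{Amb}(x_i)\big].$$

The predictive variance therefore grows with disagreement among the blocks. On the training inputs, however, that disagreement is penalized.

## 3 PREDICTIVE PERFORMANCE

To compare block sizes, we use the standard Gaussian idealization of many orthogonal learners. The learners are frozen, the entries of $\Phi$ are independent standard normal variables, and

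$$y=\Phi\mu^*+\xi,\qquad \xi\sim\mathcal N(0,I_N)\text{ independent of }\Phi.$$

The deterministic vector $\mu^*$ vanishes outside $s$ blocks, where $s\ge1$ is fixed. On each of these blocks, its norm lies in a fixed compact subinterval of $(0,\infty)$. The training procedure does not know which blocks they are. We let $N\to\infty$ with

$$H/N\to\infty,\qquad\log H=O(\log N),\qquad M=o(N),$$

rounding $H$ to a multiple of $M$. At a fresh input, the excess squared error, or "risk", is $\|\mu-\mu^*\|^2$, and the mean posterior variance is $\operatorname{tr}\Sigma$.

For $Z\sim\mathcal N(0,1)$, let $m_j(u)=\mathbb E(Z-u)_+^j$. Define $u$ and $\rho$ by

$$m_1(u)=\frac{N\sqrt{2M}}{H},\qquad \rho=\frac{m_2(u)}{\sqrt{2M}\,m_1(u)}.\tag{5}$$

**Theorem 4** (Block risk theorem). *Suppose $M\ge\log^6N$. With probability tending to one, every local minimum of $\mathcal L$ with block-diagonal $\Sigma$ satisfies*

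$$\|\mu-\mu^*\|^2=(1+o(1))\left(\frac{2sM}{N}+\rho\right),\qquad\operatorname{tr}\Sigma=\frac{1+o(1)}{N}.\tag{6}$$

*Moreover,*

$$\rho\sim\frac NH\ \text{ if }\ \frac{H}{N\sqrt M}\to0,\qquad\quad \rho\sim\left(M\log\frac{H}{N\sqrt M}\right)^{-1/2}\ \text{ if }\ \frac{H}{N\sqrt M}\to\infty.\tag{7}$$

The proof is in Appendix B. Informally, each relevant block contributes $M/N$ of variance and $M/N$ of shrinkage bias. The term $\rho$ is the cost of fitting the noise with irrelevant blocks. The penalty favors the blocks best aligned with the noise, but their alignments differ only by a relative amount of about $M^{-1/2}$. Larger blocks therefore share the noise more evenly, and more of it cancels at a fresh input.

**Remark 5.** *The risk formula also holds if the likelihood uses any fixed incorrect noise precision $\tau$. This multiplies $\lambda$ in Eq. 2 by $\tau^{-1/2}$, and the proof covers every bounded $\lambda>0$. The learners within a block may also have any nonsingular covariance, with risk and signal size measured in prediction norm, because the loss is invariant under a change of basis within blocks.*

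### 3.1 Exact inference and small blocks

By Prop. 2, exact and low-rank-plus-diagonal inference have global minima of arbitrarily large risk. Choosing the mean of least norm does not help. That mean lies in the row space of $\Phi$, a uniformly random $N$-dimensional subspace of $\mathbb R^H$, so its risk is at least $(1-o(1))\|\mu^*\|^2$.

For the small blocks excluded from Thm. 4, we prove a lower bound only.

**Proposition 6.** *There is a constant $c>0$ such that, for $1\le M=o(N)$ and with probability tending to one, every local minimum with block-diagonal $\Sigma$ has risk at least $c/(M+\log N)$.*

### 3.2 Optimal block size

Together, these results determine the best block size.

**Corollary 7.** *Suppose $H\ge N^{\gamma}$ for a fixed $\gamma>4/3$, and let $\ell=\log(H/N^{4/3})$. Put*

$$M_*=\left(\frac{N}{4s\sqrt\ell}\right)^{2/3},\qquad R_*=3\left(\frac{s}{2N\ell}\right)^{1/3}.$$

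*For every sequence $M=o(N)$, with probability tending to one, all local minima have risk at least $(1-o(1))R_*$. If $M\sim M_*$, they all have risk $(1+o(1))R_*$.*

We prove Prop. 6 and Cor. 7 in Appendix C and summarize the comparison in Table 1. Even at the best block size, the model understates its squared error by a factor of $N^{2/3-o(1)}$.

Table 1: Induced penalty and risk in the setting of Cor. 7.

| Structure of $\Sigma$ | Penalty | Risk |
|---|---|---|
| Diagonal | Lasso | At least $c/\log N$ |
| Blocks of size $M_*$ | Group lasso | $(1+o(1))R_*$ |
| Full, or low-rank plus diagonal | Depends only on $\Phi\mu$ | Inconsistent |

## 4 CONCLUSION

We have shown that optimizing the prior covariance in DEKL leaves the choice of regularizer to the variational family. A richer family can only improve the optimal variational bound, but it need not improve prediction. For many independent Gaussian learners, the best block-diagonal family lies strictly between mean-field and exact inference.

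Several questions remain. Our risk formula concerns frozen learners that are independent across blocks, and an analogue for trained networks would require control of the dependence that training creates. The rate $R_*$ is optimal over the block sizes considered, but a tuned sparse estimator does better. It is therefore natural to ask whether overlapping blocks or other sparsity patterns can close the gap. Theorem 1 identifies the penalty for each such pattern. It also shows that none of them escapes the variance bound in Eq. 3.

## REFERENCES

Anonymous. Deep ensemble kernel learning. Manuscript under double-blind review, n.d.

F. Bach, R. Jenatton, J. Mairal, and G. Obozinski. Optimization with sparsity-inducing penalties. *Foundations and Trends in Machine Learning*, 2012.

P. Bartlett, P. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

E. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics*, 2006.

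N. Chatterji and P. Long. Foolish crowds support benign overfitting. *JMLR*, 2022.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

K. Donhauser, N. Ruggeri, S. Stojanovic, and F. Yang. Fast rates for noisy interpolation require rethinking the effect of inductive bias. In *ICML*, 2022.

Y. Grandvalet. Least absolute shrinkage is equivalent to quadratic penalization. In *ICANN*, 1998.

E. Harvey, G. Pleiss, and M. C. Hughes. Occam's razor is only as sharp as your ELBO. *arXiv:2604.25984*, 2026.

V. Kharitonov, D. Molchanov, and D. Vetrov. Variational dropout via empirical Bayes. *arXiv:1811.00596*, 2018.

Y. Kim, W. Wang, P. Carbonetto, and M. Stephens. A flexible empirical Bayes approach to multiple linear regression and connections with penalized regression. *arXiv:2208.10910*, 2022.

F. Koehler, L. Zhou, D. Sutherland, and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. In *NeurIPS*, 2021.

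A. Krogh and J. Vedelsby. Neural network ensembles, cross validation, and active learning. In *NIPS 7*, 1995.

V. Muthukumar, K. Vodrahalli, V. Subramanian, and A. Sahai. Harmless interpolation of noisy data in regression. *IEEE Journal on Selected Areas in Information Theory*, 2020.

S. Ober, C. Rasmussen, and M. van der Wilk. The promises and pitfalls of deep kernel learning. In *UAI*, 2021.

V. Peña and J. Berger. Restricted type II maximum likelihood priors on regression coefficients. *Bayesian Analysis*, 2020.

N. Simon and R. Tibshirani. Standardization and the group lasso penalty. *Statistica Sinica*, 2012.

C. Thrampoulidis, E. Abbasi, and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Transactions on Information Theory*, 2018.

G. Wang, K. Donhauser, and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. In *AISTATS*, 2022.

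A. G. Wilson, Z. Hu, R. Salakhutdinov, and E. Xing. Deep kernel learning. In *AISTATS*, 2016.

D. Wipf and S. Nagarajan. A new view of automatic relevance determination. In *NIPS 20*, 2008.

M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society B*, 2006.

Y. Zhu, H. S. Yuchi, and Y. Xie. Scalable deep basis kernel Gaussian processes. *arXiv:2505.18526*, 2025.

## A DERIVATION OF THE INDUCED PENALTY

*Proof of Thm. 1.* We have $\lambda^2=1/(1+\omega(\mu,\Sigma))$. Define

$$Q(\mu',\Sigma')=\tfrac12\|y-\Phi\mu'\|^2+\tfrac12\operatorname{tr}(\Phi\Sigma'\Phi^\top)+\tfrac12\lambda^2\omega(\mu',\Sigma').$$

This function is convex, since $\omega$ is a supremum of linear functions. Concavity of the logarithm gives

$$\mathcal L(\mu',\Sigma')-\mathcal L(\mu,\Sigma)\le Q(\mu',\Sigma')-Q(\mu,\Sigma).$$

Hence $(\mu,\Sigma)$ is a local minimum of $Q$, and therefore a global one.

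Replacing $\Sigma'$ by $t\Sigma'$ multiplies the trace by $t$ and divides $\omega$ by $t$. The infimum of the last two terms of $Q$ over $\mathcal C$ is thus $\lambda\Omega(\mu')$, which proves the first claim. Optimality of $t=1$ at $(\mu,\Sigma)$ gives $\operatorname{tr}(\Phi\Sigma\Phi^\top)=\lambda^2\omega=1-\lambda^2$. The average of the first two quantities is $\lambda\Omega(\mu)$, which proves Eq. 3. □

For $\mu\neq0$ and $\omega<\infty$, optimizing over the length of $v$ in the definition of $\omega$ gives $(v^\top\mu)^2\le\omega\,v^\top\Sigma v$. That is,

$$\Sigma\succeq\mu\mu^\top/\omega.\tag{8}$$

*Proof of Prop. 2.* Replacing $\Sigma$ by $\mu\mu^\top/\omega$ preserves $\omega$ and, by Eq. 8, does not increase the trace. It remains to minimize

$$\|y-f\|^2+\|f\|^2/\omega+\log(1+\omega)$$

over $f=\Phi\mu$ and $\omega$, with $\omega=0$ corresponding to $\mu=0$. The optimal $f$ is $\frac{\omega}{1+\omega}Py$. Up to a constant, this leaves $\|Py\|^2/(1+\omega)+\log(1+\omega)$, whose unique minimizer is $1+\omega=\|Py\|^2$. □

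*Proof of Cor. 3.* Both $\omega=\sum_g\omega_g$ and the trace split over blocks. For $\mu_g\neq0$ and any $\lambda>0$, Eq. 8 gives

$$\operatorname{tr}(\Phi_g\Sigma_g\Phi_g^\top)+\lambda^2\omega_g\ \ge\ \|\Phi_g\mu_g\|^2/\omega_g+\lambda^2\omega_g\ \ge\ 2\lambda\|\Phi_g\mu_g\|.$$

Since $\Phi_g$ is injective, equality holds throughout exactly for the stated $\Sigma_g$. If $\mu_g=0$, the left side is minimized only by $\Sigma_g=0$. This proves Eq. 4, and it gives the form of $\Sigma$ because a local minimum of $\mathcal L$ minimizes $Q$.

On a sublevel set of $\mathcal L$, the trace and $\omega$ are bounded. Hence $\Sigma$ is bounded, and so is $\mu$ by Eq. 8. Since $\mathcal L$ is lower semicontinuous, it attains its minimum. □

## B PROOF OF THE BLOCK RISK THEOREM

All estimates below hold on an event of probability tending to one. The $O(\cdot)$ and $o(\cdot)$ terms are uniform over the blocks, vectors, sets and solutions under discussion. Let $S$ be the set of signal blocks, $T$ the set of remaining blocks, and $P_g$ the orthogonal projection onto the range of $\Phi_g$. Put

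$$\kappa=\sqrt{M/N},\qquad\varepsilon=\sqrt{\rho+\kappa^2}.$$

We use two standard facts. First, for $j\le n$, the singular values of an $n\times j$ standard Gaussian matrix lie in

$$[\sqrt n-\sqrt j-t,\ \sqrt n+\sqrt j+t]\tag{9}$$

with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001, Thm. II.13). In particular, each $\Phi_g/\sqrt N$ has singular values $1+o(1)$, as does the concatenation of these matrices over $g\in S$.

Second, fix a unit vector $v$. The variables $\|P_gv\|^2$ are independent with law $\mathrm{Beta}(\frac M2,\frac{N-M}2)$. Multiplying one by an independent $\chi^2_N$ variable gives a $\chi^2_M$ variable. By Jensen's inequality, $z_g(v)=\kappa^{-2}\|P_gv\|^2-1$ therefore satisfies $\mathbb Ee^{\alpha z_g(v)}\le e^{2\alpha^2/M}$ for $|\alpha|\le M/4$. Chernoff's bound gives, for fixed $a$ and $L>0$,

$$\mathbb P\Big(\Big|\sum_ga_gz_g(v)\Big|>C\big(\|a\|\sqrt{L/M}+\|a\|_\infty L/M\big)\Big)\le2e^{-L}.\tag{10}$$

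### B.1 An approximate solution

Let $f_g^*=\Phi_g\mu_g^*$. For $g\in S$, let $e_g$ be the unit vector along $f_g^*+P_g\xi$, and define

$$f_g^\circ=f_g^*+P_g\xi-\sqrt M\,e_g,\qquad\eta=y-\sum_{g\in S}f^\circ_g.$$

Since $\|f_g^*\|$ has order $\sqrt N$ and $\|P_g\xi\|^2\sim M$, the vector $f_g^\circ$ is a positive multiple of $e_g$. Also,

$$\langle P_g\xi,e_g\rangle=\frac{\langle\xi,f_g^*\rangle+\|P_g\xi\|^2}{\|f_g^*+P_g\xi\|}=o(\sqrt M).$$

It follows that $\|f_g^\circ-f_g^*\|^2\sim2M$ and $\|\eta\|\sim\sqrt N$. Distinct signal blocks satisfy $\|P_gP_h\|=o(1)$, so $P_g\eta=\sqrt M e_g+o(\sqrt M)$.

Until Sec. B.5, we divide $y$, $\eta$, $\lambda$ and all block contributions by $\|\eta\|$. Then $\|\eta\|=1$, $\|y\|=O(1)$, and

$$P_g\eta=\kappa e_g+o(\kappa),\qquad\|f_g^\circ-f_g^*\|^2\sim2\kappa^2\qquad(g\in S).\tag{11}$$

We condition on $\xi$ and the signal blocks. The projections $P_g$ for $g\in T$ remain independent and uniformly distributed. For $g\in T$, define

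$$z_g=z_g(\eta),\qquad b_g=\tfrac12(z_g-t)_+,$$

where $t$ is the unique threshold for which $\sum_{g\in T}b_g=\kappa^{-2}$. Finally, put

$$A(a)=\sum_{g\in T}a_g(P_g-\kappa^2I),\qquad\delta=A(b)\eta,\qquad\nu^\circ=\eta-\delta,\qquad f_g^\circ=b_gP_g\nu^\circ\quad(g\in T).$$

We will show that every group lasso solution is within $o(\varepsilon)$ of $f^\circ$.

### B.2 The weights

**Lemma 8.** *Equation 7 holds, $\varepsilon\to0$, and $(\log N)/\sqrt M=o(\varepsilon)$. Moreover,*

$$\max_{g\in T}|z_g|=o(\varepsilon),\qquad t=o(1),\qquad\|b\|_\infty=o(1),\qquad\kappa^2\|b\|^2\sim\rho.$$

*Proof.* Let $m_0(v)=\mathbb P(Z>v)$ and let $\phi$ be the normal density. We have $m_j(v)\sim j!\,\phi(v)/v^{j+1}$ as $v\to\infty$, and $m_j(v)\sim|v|^j$ as $v\to-\infty$. These asymptotics give Eq. 7, the bound $u_+=O(\sqrt{\log N})$, and

$$\frac{c}{\sqrt{M\log N}}\le\rho\le C\Big(\frac1{\sqrt M}+\frac NH\Big).\tag{12}$$

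The claims about $\varepsilon$ follow because $M\ge\log^6N$. Equation 10 gives $\max|z_g|=O(\sqrt{(\log N)/M})=o(\varepsilon)$. The definition of $t$ gives

$$\min z_g-\frac{2}{\kappa^2|T|}\le t\le\max z_g.$$

Since $\kappa^2|T|\sim H/N$, both $t$ and $\|b\|_\infty$ tend to zero.

For the last claim, put $\varsigma^2=2(1-\kappa^2)/M$ and $\zeta_g=z_g/\varsigma$. Expanding the beta density near its mean, the log-density of $z_g$ is

$$\text{const}-z^2/(2\varsigma^2)+O(|z|+M|z|^3).$$

The error is $o(1)$ for $|z|\le\varsigma\log^{2/3}N$. By Eq. 10, the mass outside this range is smaller than every power of $1/N$. Hence $\zeta_g$ has density $(1+o(1))\phi$ on $[-\log^{2/3}N,\log^{2/3}N]$. As $|\zeta_g|$ is always polynomially bounded,

$$\mathbb E(\zeta_g-v)_+^j\sim m_j(v)\qquad(j=1,2,4),$$

uniformly for $v\le C\sqrt{\log N}$.

Fix $\beta\in(0,1)$ and define $u_\pm$ by $m_1(u_\pm)=(1\mp\beta)m_1(u)$. For $j=1,2$, the ratio $m_{2j}m_0/m_j^2$ is bounded on $\mathbb R$. The sum $\sum_g(\zeta_g-u_\pm)_+^j$ therefore has variance at most $C/(|T|m_0(u_\pm))$ times its squared mean. This factor tends to zero, since $m_0\ge c\min(1,m_1)$, $|T|\to\infty$, and $|T|m_1(u)\sim N\sqrt{2/M}\to\infty$. Chebyshev's inequality now gives

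$$\sum_g(z_g-\varsigma u_\pm)_+\sim2(1\mp\beta)\kappa^{-2},\qquad\frac{\kappa^2}4\sum_g(z_g-\varsigma u_\pm)_+^2\sim\rho\,\frac{m_2(u_\pm)}{m_2(u)}.$$

The first relation implies $\varsigma u_-<t<\varsigma u_+$. By Cauchy–Schwarz,

$$0<\frac{d\log m_2}{d\log m_1}=\frac{2m_1^2}{m_0m_2}\le2.$$

The second relation thus places $\kappa^2\|b\|^2/\rho$ between $(1-\beta)^2-o(1)$ and $(1+\beta)^2+o(1)$. Since $\beta$ is arbitrary, the claim follows. □

### B.3 Geometry of the blocks

Fix a constant $K\ge1$, and call $a\in\mathbb R^T$ *admissible* if $\kappa^2\|a\|_1\le K$. The vector $b$ is admissible. Let $\Pi=I-\eta\eta^\top$ and $n=\lfloor\kappa^{-2}/16\rfloor$.

**Lemma 9.** *The following hold for all admissible $a$ and $a'$.*

*(a) $\|A(a)\|\le C(\kappa\|a\|+\|a\|_\infty)+o(\varepsilon)$. In particular, $\|A(b)\|=o(1)$.*

*(b) $\langle A(a)\eta,A(a')\eta\rangle=\kappa^2\langle a,a'\rangle+o\big((\kappa\|a\|+\varepsilon)(\kappa\|a'\|+\varepsilon)\big)$. In particular, $\|\delta\|=O(\varepsilon)$.*

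*(c) Let $D\subset T$ with $|D|\le n$, and suppose $a$ vanishes on $D$. Let $h_g\in\operatorname{range}P_g$ for $g\in D\cup S$. Then $\|\sum h_g\|^2\le4\sum\|h_g\|^2$, and*

$$\Big\|\Pi\Big(\sum h_g+A(a)\eta\Big)\Big\|\ge\tfrac12\Big(\sum\|h_g\|^2+\kappa^2\|a\|^2\Big)^{1/2}-o(\varepsilon).$$

*(d) $\|P_g\delta\|=o(\kappa)$ for all $g\in S\cup T$.*

*(e) $\|A(a)\delta\|=o(\kappa\|a\|+\varepsilon)$.*

*Proof.* Let $k=\lfloor N/\log^2N\rfloor$. Following Candès et al. (2006), split $a$ into batches $a^0,a^1,\dots$ of $k$ entries, in decreasing order of magnitude. Each entry of a batch is bounded by the mean magnitude of the previous batch, so Lemma 8 gives

$$\sum_{j\ge1}\big(\kappa\|a^j\|+\|a^j\|_\infty\big)\le\frac{\kappa\|a\|_1}{\sqrt k}+\frac{\|a\|_1}k=O\Big(\frac{\log N}{\sqrt M}\Big)=o(\varepsilon).\tag{13}$$

(a) Consider the vectors $a$ with at most $k$ nonzero entries, each a multiple of $N^{-2}$ in $[-1,1]$. There are $e^{o(N)}$ of them. Take a $1/4$-net of the unit sphere with at most $9^N$ points. Since $v^\top A(a)v=\kappa^2\sum_ga_gz_g(v)$, Eq. 10 with $L=4N$ and a union bound give $\|A(a)\|\le C(\kappa\|a\|+\|a\|_\infty)$ for all these vectors.

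Rounding a $k$-sparse vector with $\|a\|_\infty=1$ changes $A(a)$ by at most $1/N$. By homogeneity, the bound extends to all $k$-sparse vectors. Summing over batches proves (a).

(b) and (c). For $g\in T$, write

$$(P_g-\kappa^2I)\eta=\kappa^2z_g\eta+q_gv_g,$$

where $v_g\perp\eta$ is a unit vector and $q_g^2=\|P_g\eta\|^2(1-\|P_g\eta\|^2)$, so that $q_g\sim\kappa$. The component of $A(a)\eta$ along $\eta$ has size at most $K\max|z_g|=o(\varepsilon)$.

Let $E_g=\Pi(\operatorname{range}P_g)$, an $M$-dimensional subspace containing $v_g$. The law of $P_g$ is invariant under orthogonal maps fixing $\eta$. Given the $z_g$, we may therefore generate $(v_g,E_g)$ as the normalized first column and the column span of independent $(N-1)\times M$ Gaussian matrices. By the same invariance, when bounding the geometry of these subspaces we may treat $\Pi(\sum_{g\in S}\operatorname{range}P_g)$ as the span of a further independent Gaussian matrix with $sM$ columns.

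Form a matrix from these $sM$ columns, all columns of the blocks in $D$, and the first columns of at most $2k$ other blocks. There are $e^{o(N)}$ choices. By Eq. 9, after division by $\sqrt N$, all the resulting matrices have singular values in $[\frac34-o(1),\frac54+o(1)]$. When $D$ is empty, the singular values are $1+o(1)$, as they are for each individual block.

Taking $D$ empty and using the largest $k$ entries of each of $a$ and $a'$ proves (b), since by Eq. 13 the remaining entries contribute vectors of norm $o(\varepsilon)$.

For (c), note that $|\langle h_g,\eta\rangle|\le(1+o(1))\kappa\|h_g\|$. Thus $\|\Pi h_g\|=(1+o(1))\|h_g\|$, and likewise $\|\Pi\sum_Sh_g\|^2=(1+o(1))\sum_S\|h_g\|^2$. The component of $\sum h_g$ along $\eta$ is at most $(\frac14+o(1))(\sum\|h_g\|^2)^{1/2}$. Both inequalities now follow from the singular value bounds and Eq. 13.

(d) Condition on all the $z_h$ and on $P_g$. The vector $w=\sum_{h\in T\setminus\{g\}}b_hq_hv_h$ is rotationally invariant in $\eta^\perp$. Hence $\|P_gw\|\le2\kappa\|w\|$ except with probability $e^{-cM}$, and we may take a union bound over $g$. The difference $\delta-w$ consists of an $o(\varepsilon)$ multiple of $\eta$ and, if $g\in T$, a vector of length $b_gq_g=o(\kappa)$. In particular $\|w\|=o(1)$ by (b). Since $\|P_g\eta\|\sim\kappa$, all three contributions to $P_g\delta$ are $o(\kappa)$.

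(e) Let $D$ index the $n$ largest entries of $a$ in magnitude, and let $\tilde a$ be $a$ with these entries set to zero. Then $\|\tilde a\|_\infty\le\|a\|/\sqrt n=O(\kappa\|a\|)$. By (a), $\|A(\tilde a)\delta\|=o(\kappa\|a\|+\varepsilon)$. By (c) and (d),

$$\|A(a-\tilde a)\delta\|\le2\|a\|\max_g\|P_g\delta\|+\kappa^2\sqrt n\,\|a\|\|\delta\|=o(\kappa\|a\|).\qquad\square$$

By (d), $\|P_g\nu^\circ\|\sim\kappa$ for every block. Lemma 8 and Eq. 11 therefore give

$$\sum_{g\in T}\|f_g^\circ\|^2\sim\rho,\qquad\sum_{g\in S\cup T}\|f_g^\circ-f_g^*\|^2\sim2s\kappa^2+\rho.\tag{14}$$

### B.4 Stability of the solution

Let $\mu$ minimize Eq. 2 with the penalty in Eq. 4, where $\lambda>0$ is bounded by a fixed constant in the original units. By Thm. 1, this covers every local minimum of $\mathcal L$. In our rescaled units, $\lambda=O(N^{-1/2})$. Let $f_g$ be the rescaled vector $\Phi_g\mu_g$, and put

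$$r=y-\sum_gf_g,\qquad\kappa_1=\kappa\,(\|\nu^\circ\|^2+t)^{1/2}\sim\kappa,\qquad\nu=\kappa_1r/\lambda.$$

The optimality conditions say that there are $c_g\ge0$ with

$$\|P_g\nu\|\le\kappa_1,\qquad f_g=c_gP_g\nu,\qquad c_g(\kappa_1-\|P_g\nu\|)=0.\tag{15}$$

Define

$$h_g=f_g-f_g^\circ,\qquad\Delta^2=\sum_g\|h_g\|^2,\qquad d=\nu-\nu^\circ,\qquad a_g=c_g-b_g\quad(g\in T).$$

We prove that $\Delta=o(\varepsilon)$.

*Step 1: preliminary bounds.* The matrix $\sum_Tb_gP_g=I+A(b)$ has eigenvalues $1+o(1)$. By Eq. 15, its quadratic form at $\nu$ is at most $\kappa_1^2/\kappa^2$. Hence $\|\nu\|\le2$ and $\|r\|=O(M^{-1/2})=o(\varepsilon)$. Also,

$$\kappa_1^2\sum_gc_g=\langle\nu,y-r\rangle\le2\|y\|,$$

so $a$ is admissible for a constant $K$ depending only on the model. Since $\|f_g\|=\kappa_1c_g$, Eq. 14 and Lemma 8 give $\kappa\|a\|=O(\Delta+\varepsilon)$.

Finally, $\sum_Tf_g^\circ=(I+A(b))(I-A(b))\eta=\eta-A(b)\delta$. Therefore

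$$\sum_gh_g=A(b)\delta-r=o(\varepsilon).\tag{16}$$

*Step 2: the dual error.* For $g\in T$, we have the identity

$$2\langle d,h_g\rangle=(c_g+b_g)\|P_gd\|^2+a_g\big(\|P_g\nu\|^2-\kappa_1^2\big)+a_g\big(\kappa_1^2-\|P_g\nu^\circ\|^2\big).$$

The first terms sum to at least $d^\top(I+A(b))d\ge\frac12\|d\|^2$. The second terms are nonnegative by Eq. 15. Expanding $\nu^\circ=\eta-\delta$ and using Lemma 9(b) and (e), the third terms sum to

$$\kappa^2\sum_Ta_g(t-z_g)+2\langle A(a)\eta,\delta\rangle-\langle\delta,A(a)\delta\rangle=\kappa^2\sum_Ta_g(t-z_g+2b_g)+o\big(\varepsilon(\Delta+\varepsilon)\big).$$

Here $t-z_g+2b_g=(t-z_g)_+$. Wherever this is positive, $b_g=0$ and $a_g=c_g\ge0$. The sum on the right is thus nonnegative.

For $g\in S$, the vectors $P_g\nu$ and $\kappa_1e_g$ are subgradients of $\kappa_1\|\cdot\|$ at $f_g$ and $f_g^\circ$, respectively. Monotonicity of subgradients, Eq. 11 and Lemma 9(d) give

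$$\langle d,h_g\rangle\ge\langle\kappa_1e_g-P_g\nu^\circ,h_g\rangle\ge-o(\kappa)\Delta.$$

Summing over all blocks and using Eq. 16, we obtain $\|d\|^2\le o(\varepsilon)(\|d\|+\Delta+\varepsilon)$. Hence

$$\|d\|=o(\Delta+\varepsilon).\tag{17}$$

*Step 3: the primal error.* Define $D$ and $\tilde a$ as in the proof of Lemma 9(e), and put $\alpha=\kappa^2\sum_g\tilde a_g=O(1)$. We have $\|\tilde a\|_\infty\le\|a\|_1/n=O(1)$ and $\kappa^2\|\tilde a\|^2\le K\|\tilde a\|_\infty$. Lemma 9(a) thus gives $\|A(\tilde a)\|=O(1)$.

For $g\in T$, we can write

$$h_g=a_gP_g\nu+b_gP_gd.\tag{18}$$

Substituting $\nu=\eta-\delta+d$ and using Eq. 17 and Lemma 9(e),

$$\sum_{T\setminus D}h_g=(A(\tilde a)+\alpha I)\nu+\sum_{T\setminus D}b_gP_gd=A(\tilde a)\eta+\alpha(\eta-\delta)+o(\Delta+\varepsilon).$$

Equation 16 now gives

$$\sum_{D\cup S}h_g+A(\tilde a)\eta+\alpha(\eta-\delta)=o(\Delta+\varepsilon).$$

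The first two terms are $O(\Delta+\varepsilon)$ by Lemma 9(b) and (c). Hence $\alpha=O(\Delta+\varepsilon)$ and $\alpha\delta=o(\Delta+\varepsilon)$. Applying $\Pi$ removes $\alpha\eta$, and Lemma 9(c) yields

$$\Big(\sum_{D\cup S}\|h_g\|^2+\kappa^2\|\tilde a\|^2\Big)^{1/2}=o(\Delta+\varepsilon).$$

For the remaining blocks, Eq. 18 gives

$$\Big(\sum_{T\setminus D}\|h_g\|^2\Big)^{1/2}\le\kappa_1\|\tilde a\|+\sqrt{2\|b\|_\infty}\,\|d\|=o(\Delta+\varepsilon).$$

Thus $\Delta=o(\Delta+\varepsilon)$, which means $\Delta=o(\varepsilon)$.

### B.5 Risk and posterior variance

Since $s\ge1$, Eq. 14 and $\Delta=o(\varepsilon)$ give $\sum_g\|f_g-f_g^*\|^2\sim2s\kappa^2+\rho$. We rescaled by $(1+o(1))\sqrt N$, and every $\Phi_g/\sqrt N$ has singular values $1+o(1)$. This proves the risk formula.

Return to the original units and consider a local minimum of $\mathcal L$. For a signal block $g$,

$$c\sqrt N\le\|P_gy\|\le\|P_gr\|+\|\Phi\mu\|\le1+\Omega(\mu).$$

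By Eq. 3,

$$\lambda\le1/\Omega(\mu)=O(N^{-1/2}).\tag{19}$$

This bound holds for every $M=o(N)$. Since $\Sigma$ is block-diagonal, $N\operatorname{tr}\Sigma\sim\operatorname{tr}(\Phi\Sigma\Phi^\top)=1-\lambda^2\sim1$. This completes the proof of Thm. 4. □

## C SMALL BLOCKS AND THE OPTIMAL BLOCK SIZE

The lower bound adapts the sparsity argument of Muthukumar et al. (2020) and Chatterji & Long (2022).

*Proof of Prop. 6.* Let $r=y-\Phi\mu$. Every active block satisfies $\|P_gr\|=\lambda>0$. We first show that, almost surely, at most $N$ blocks are active.

For a fixed unit vector $v$, the function $P\mapsto\|Pv\|^2$ is analytic and nonconstant on the connected Grassmannian. Requiring $N+1$ projections to give the same value therefore defines a semialgebraic set of codimension at least $N$. The unit sphere has dimension $N-1$, so the union of these sets over $v$ has positive codimension and probability zero.

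Next, Eq. 9 gives

$$\sum_gP_g\succeq(1-o(1))\,\Phi\Phi^\top/N\succeq(1-o(1))(H/N)I.$$

Since $\|P_gr\|\le\lambda$ for all $H/M$ blocks, Eq. 19 implies $\|r\|^2\le(1+o(1))\lambda^2N/M=O(1)$.

Take the inner product of $\xi=r+\sum_g\Phi_g(\mu_g-\mu_g^*)$ with $\xi$. The sum has at most $N+s$ nonzero terms, so

$$(1-o(1))N\le\max_g\|P_g\xi\|\cdot\sqrt{N+s}\cdot\sqrt N\,\|\mu-\mu^*\|.$$

Each $\|P_g\xi\|^2$ has law $\chi^2_M$, so $\max_g\|P_g\xi\|^2=O(M+\log N)$. The claim follows. □

*Proof of Cor. 7.* We have $\ell\asymp\log N$. By passing to subsequences, we may treat the following cases separately.

If $M<\log^6N$, Prop. 6 gives a risk of larger order than $R_*$. If $M\ge\log^6N$ and $M/M_*$ tends to zero or infinity, Eqs. 6 and 12 give the same conclusion.

In the remaining case, $M\asymp M_*$ and $\log(H/(N\sqrt M))\sim\ell$. By Eqs. 6 and 7, the risk is asymptotic to

$$2sM/N+(M\ell)^{-1/2}.$$

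This expression is minimized at $M=M_*$, where it equals $6sM_*/N=R_*$. □
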